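# Computing Near-Optimal Mediated Equilibria in Sequential Games with Bounded Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal correlated equilibria of two-player extensive-form games with chance moves are NP-hard to compute, whereas optimization is tractable for a mediator to whom the players report everything they know. We study how much the mediator has to hear. Consider a two-player game with perfect recall, chance moves, and payoffs in $[0,1]$, in which each player's moves along any play can be written with $D$ bits. In time polynomial in the size of the game, $2^D$, and $1/\varepsilon$, we compute a mediated $\varepsilon$-equilibrium whose welfare is at least that of the best extensive-form correlated equilibrium minus $\varepsilon$. The players and the mediator exchange $O(4^D D^3(D+\log(1/\varepsilon))/\varepsilon^2)$ bits, however much private information there is. The mediator uses sealed envelopes, as in extensive-form correlation. If the players can instead commit in advance, the same result holds for normal-form coarse correlation. The dependence on $D$ is tight up to a factor polynomial in $D$: unless $\mathsf{NP}\subseteq\mathsf{BPP}$, efficient algorithms need $\Omega(4^D/D)$ bits for every large constant $D$, already for $\varepsilon=0.01$ and common payoffs. Under the same assumption, no constant number of bits suffices with three players and chance, even for $D=1$.

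## 1 Introduction

Correlation allows self-interested agents to reach outcomes that independent play cannot sustain. Its basic models are the *Correlated Equilibrium* (Aumann 1974) and the *Coarse Correlated Equilibrium* (Moulin and Vial 1978). In explicitly given normal-form games, an optimal equilibrium of either type can be found by linear programming.

In sequential games, tractability depends on the information structure. Von Stengel and Forges (2008) introduce the *Extensive-Form Correlated Equilibrium* (EFCE) and show that an optimal one can be computed efficiently in two-player games without chance moves. Celli, Coniglio, and Gatti (2019), who ask whether agents with little ability to communicate can correlate efficiently, prove the same for the *Normal-Form Coarse Correlated Equilibrium* (NFCCE). With chance moves, both problems are NP-hard, even if each player moves once and has at most three actions (see Cheval et al. (2025) for the wider picture). Later algorithms restrict the private information in the game. Farina and Sandholm (2020) treat triangle-free games, which include two-player games with public chance moves. The running time of Zhang et al. (2022) is exponential in the number of private states per public state.

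Another way around the hardness is *bidirectional* communication (Forges 1986). Zhang and Sandholm (2022) compute optimal communication and certification equilibria of timeable games in polynomial time. Their players report entire information sets, so the messages grow with the amount of private information. Optimization is therefore hard when the mediator hears nothing and easy when it hears everything.

The ground between these extremes has been explored for agents without conflicting interests. Shi and Zhu (2008) and Degorre et al. (2011) use random fingerprints of vectors to approximate two-party quantum correlations, with communication independent of the number of inputs; see also Regev and Toner (2009). The closest work to ours is by Bedaywi et al. (2026). For cooperative communication games, they use a regularity lemma to construct, in polynomial time, protocols whose length is exponential in the optimal length. They also show that an exponential loss is unavoidable unless $\mathsf P=\mathsf{NP}$. The idea that extra communication can pay for efficient computation is thus already present in the cooperative setting.

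### Original Contributions

We determine the amount of communication needed by self-interested players in sequential games. The relevant parameter is the *move length* $D$, the number of bits needed to write down one player's moves in one play. It places no restriction on chance or on what the players observe. The hard instances mentioned above have $D\le2$.

For two players with perfect recall and payoffs in $[0,1]$, we show that $4^D\,\mathrm{poly}(D,1/\varepsilon)$ bits suffice to match the welfare of an optimal EFCE or NFCCE up to $\varepsilon$ (Theorem 5). The algorithm runs in time polynomial in the size of the game, $2^D$, and $1/\varepsilon$. Its output is an $\varepsilon$-equilibrium of the game extended with communication, and it relies on sealed envelopes (as the EFCE does) or on commitment (as the NFCCE does). We solve a semidefinite relaxation and execute its solution move by move from fingerprints. The guarantee holds against a player who lies, stays silent, or disobeys. The method also applies to a team of two facing an adversary.

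We then prove that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, efficient algorithms need $\Omega(4^D/D)$ bits for every large constant $D$ (Theorem 9). This holds with the fixed error $0.01$ and for arbitrarily interactive protocols. In particular, when each player moves once, the cost is quadratic in the number of actions up to logarithmic factors, and it does not depend on the number of types.

Finally, under the same assumption, no constant amount of communication suffices for three players, even if each makes a single binary move (Theorem 10).

## 2 Preliminaries

### Game Representations

An extensive-form game $\Gamma$ is given explicitly, with rational data, and $|\Gamma|$ denotes its encoding length. The set of leaves is $L$, and $\pi_c(\ell)$ is the product of the chance probabilities on the path to $\ell\in L$. Player $i$ has perfect recall, information sets $H_i$, pure plans $P_i$, and utility $U_i:L\to[0,1]$. The actions at $h\in H_i$ form the set $\rho(h)$, with $|\rho(h)|\ge2$. We write $Q_i$ for the sequences of player $i$, $q_\emptyset$ for the empty sequence, $q_h$ for the sequence leading to $h$, and $q_i^\ell$ for the one leading to $\ell$. *Welfare* is the average of the players' expected utilities.

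**Definition 1.** The *move length* $D\ge1$ of $\Gamma$ is the maximum, over players $i$ and leaves $\ell$, of $\sum_h\lceil\log_2|\rho(h)|\rceil$, where $h$ ranges over the information sets of $i$ on the path to $\ell$.

### Correlation in Extensive-Form Games

Let a mediator draw a profile of plans from a distribution $\sigma$. The distribution is an *NFCCE* if no player gains by replacing her recommended plan with a plan fixed in advance. It is an *EFCE* if obedience is a best response when each recommended action is kept in a sealed envelope, which is opened only when its information set is reached.

### Correlation with Bounded Communication

We keep the envelopes and allow the mediator to listen.

**Definition 2.** A *device* draws a secret seed before the game and, as a function of the seed, fills an envelope for each information set. A player who reaches an information set opens its envelope. Before moving, she may privately send messages to the mediator and receive replies. Replies depend only on the seed and on the messages received so far from all players; the mediator observes nothing else. The device prescribes to each player a deterministic strategy, which specifies her messages and moves.

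The *transcript* is the ordered list of all messages and replies, with the identities of the players involved. The device has *cost* at most $b$ if, for every seed, the prescribed strategies generate at most $2^b$ transcripts.

**Definition 3.** A device is an *$\varepsilon$-equilibrium* if no player gains more than $\varepsilon$ by using any other strategy. It is a *coarse $\varepsilon$-equilibrium* if no player gains more than $\varepsilon$ by staying out instead of committing to her prescribed strategy. A player who stays out receives no envelopes, but may send any messages and make any moves.

In the coarse case, the envelopes can all be handed over as soon as a player commits. An EFCE is a $0$-equilibrium of cost $0$, and an NFCCE is a coarse $0$-equilibrium of cost $0$. To *compute* a device means to output a description from which the device and its prescribed strategies can be executed within the same kind of time bound, in expectation.

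## 3 Complexity of Near-Optimal Correlation

In this section there are two players. We first formulate a relaxation whose solutions can be executed by a fully informed mediator, and then remove the need for full information. We treat the two solution concepts together. The symbol $\mathrm{OPT}$ denotes the optimal welfare of an EFCE or, in the *coarse case*, of an NFCCE.

### Problem Formulation

Recommendations will be issued one bit at a time. For each information set $h$, place the actions at the leaves of a binary *code tree* of depth $\lceil\log_2|\rho(h)|\rceil$ in which every internal node has two children. We call the internal nodes *splits*, and denote the two edges leaving a split $e$ by $e0$ and $e1$.

The set $S_i$ of *partial sequences* of player $i$ consists of $q_\emptyset$ and all the edges of her code trees. The sequence $q_ha$ is identified with the edge entering the leaf $a$, so that $Q_i\subseteq S_i$. The parent $\mathrm{par}(e)$ of a split of $h$ is the edge entering it, or $q_h$ if $e$ is the root. Each partial sequence has a binary *word* of length at most $D$: the word $w(q_\emptyset)$ is empty, and $w(ej)=w(\mathrm{par}(e))\,j$. The word of a split is that of its parent.

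A player at $h$ *holds* the splits of $h$ and of her earlier information sets on the path to $h$. By perfect recall, these splits form a single binary tree, in which each code tree is attached to the leaf she played in the previous one. Words are addresses in this tree. Hence **distinct held splits have distinct words**.

Consider a function $\xi:S_1\times S_2\to\mathbb R_{\ge0}$ such that

$$
\begin{aligned}
&\xi(q_\emptyset,q_\emptyset)=1,\\
&\xi(e0,t)+\xi(e1,t)=\xi(\mathrm{par}(e),t)&&\text{for all splits $e$ of Player 1 and } t\in S_2,\\
&\xi(s,e0)+\xi(s,e1)=\xi(s,\mathrm{par}(e))&&\text{for all splits $e$ of Player 2 and } s\in S_1 .
\end{aligned}\tag{1}
$$

These are the constraints of von Stengel and Forges (2008), imposed on all pairs of partial sequences.

The *ideal mediator* for $\xi$ keeps a state $(s,t)$, initially $(q_\emptyset,q_\emptyset)$. At any of her information sets, Player 1 may present a held split $e$ with $\mathrm{par}(e)=s$, and may do so repeatedly. The mediator replies $j\in\{0,1\}$ with probability $\xi(ej,t)/\xi(s,t)$ and moves to state $(ej,t)$. Player 2 is treated symmetrically. The prescribed behavior at $h$ is to descend the code tree in this way and play the action reached.

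The reply probabilities telescope: along any run ending in state $(s,t)$, their product is $\xi(s,t)$. The prescribed strategies therefore give player $i$ the utility

$$
U_i(\xi)=\sum_{\ell\in L}\pi_c(\ell)\,U_i(\ell)\,\xi(q_1^\ell,q_2^\ell).
$$

Now let Player 1 use an arbitrary pure strategy while Player 2 follows the prescription. This strategy determines the set of pairs $(q,s)$ such that Player 1 can complete the sequence $q$ with her component of the state equal to $s$. Each such pair comes from just one of her histories, since $q$ determines her information sets and $s$ determines her replies. Her utility is the sum, over these pairs, of

$$
c(q,s)=\sum_{\ell:\,q_1^\ell=q}\pi_c(\ell)\,U_1(\ell)\,\xi(s,q_2^\ell).
$$

By backward induction, her best utility is the least value of $V(q_\emptyset,q_\emptyset)$ allowed by the first three lines of the following system:

$$
\begin{aligned}
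&V(q,s)= c(q,s)+\textstyle\sum_{h\in H_1:\,q_h=q}W(h,s),\\
&W(h,s)\ge V(q_ha,s)&&\text{for all } a\in\rho(h),\\
&W(h,s)\ge W(h,e0)+W(h,e1)&&\text{if $e$ is held at $h$ and } \mathrm{par}(e)=s,\\
&V(q_\emptyset,q_\emptyset)\le U_1(\xi).
\end{aligned}\tag{2}
$$

The last line says that no deviation is profitable. We impose (2) for both players. In the coarse case we omit the third line, so that only deviations which never present a split are considered. The system is linear and has polynomial size.

**Lemma 1.** *Given a rational $\gamma\in(0,1)$, one can compute in time polynomial in $|\Gamma|$ and $1/\gamma$ a rational $\xi$ that satisfies (1) and (2) and has welfare at least $\mathrm{OPT}-\gamma$. Moreover, there are vectors $(u_s)_{s\in S_1}$ and $(v_t)_{t\in S_2}$, efficiently computable to any precision, with*

$$
\langle u_s,v_t\rangle=\xi(s,t),\qquad \|u_s\|^2=\xi(s,q_\emptyset)+\gamma,\qquad \|v_t\|^2=\xi(q_\emptyset,t)+\gamma .
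$$

**Proof.** Add to the variables a symmetric matrix $\Xi$, indexed by the disjoint union of $S_1$ and $S_2$, with entries in $[0,1]$. For $s\in S_1$ and $t\in S_2$, require

$$
\Xi(s,t)=\xi(s,t),\qquad \Xi(s,s)=\xi(s,q_\emptyset),\qquad \Xi(t,t)=\xi(q_\emptyset,t).
$$

The backward-induction values lie in $[0,|L|]$, so we may restrict $V$ and $W$ to this interval. We obtain an explicit rational polytope.

Let $\sigma$ be an optimal equilibrium. For a plan $p_i$, let $r_{p_i}(s)\in\{0,1\}$ indicate that $p_i$ makes all the choices leading to and including $s$. Set $r=(r_{p_1},r_{p_2})$ and $\Xi=\mathbb E_\sigma[rr^{\mathsf T}]$. This matrix is positive semidefinite and has the required form, with $\xi(s,t)=\mathbb E_\sigma[r_{p_1}(s)r_{p_2}(t)]$. Constraints (1) clearly hold.

To check (2), take a pure strategy of Player 1 against the ideal mediator. She can imitate it under the EFCE $\sigma$ by reading the replies off her recommendations. Indeed, by induction her state $s$ satisfies $r_{p_1}(s)=1$. A held split with parent $s$ therefore belongs to an information set that she reached by obeying, and whose recommendation she knows. The history of hers that corresponds to $(q_1^\ell,s)$ occurs together with the leaf $\ell$ exactly when chance plays to $\ell$ and $r_{p_1}(s)r_{p_2}(q_2^\ell)=1$. The imitation thus earns the same sum of terms $c(q,s)$, and this sum is at most $U_1(\xi)$ because $\sigma$ is an EFCE. In the coarse case the deviation is a fixed plan, and the NFCCE condition applies. Player 2 is symmetric.

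Now maximize over the polytope the concave function

$$
\tfrac12\big(U_1(\xi)+U_2(\xi)\big)-\tfrac4\gamma\max\{0,-\lambda_{\min}(\Xi)\}.
$$

Its maximum is at least $\mathrm{OPT}$. It is Lipschitz and can be evaluated to any precision. The ellipsoid method, run in the affine hull of the polytope, therefore finds a rational point of the polytope within $\gamma$ of the maximum (Grötschel, Lovász, and Schrijver 1988).

At this point the welfare is at least $\mathrm{OPT}-\gamma$. Since welfare lies in $[0,1]$, the penalty is at most $2$, so $\lambda_{\min}(\Xi)\ge-\gamma/2$. A Cholesky factorization of the positive definite matrix $\Xi+\gamma I$ gives the vectors. $\square$

### Efficient Algorithm

Fix a rational $\varepsilon\in(0,1)$. Let $\gamma=\varepsilon/(1000\,D\,4^D)$, and let $k$ be the least power of $4$ that is at least $2^{13}D^24^D/\varepsilon^2$. Take $\xi$ and the vectors from Lemma 1. All of these vectors have squared norm at most $2$.

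We compress them with the sketch of Alon, Matias, and Szegedy (1999). Let $G$ be a matrix with $k$ rows and independent uniform entries in $\{\pm1/\sqrt k\}$. Given a vector $u$, compute a point of the grid $(\gamma/\sqrt k)\mathbb Z^k$ within distance $\gamma$ of $Gu$. The *fingerprint* $\hat u$ is this point if its norm is at most $2/\gamma$, and is $0$ otherwise. A fingerprint takes $O(k\log(k/\gamma))$ bits. Define

$$
\hat\xi(s,t)=\max\{0,\langle\hat u_s,\hat v_t\rangle\}.
$$

**Lemma 2.** *For all $s$ and $t$, $\ \mathbb E_G|\hat\xi(s,t)-\xi(s,t)|\le\sqrt{2/k}\,\|u_s\|\|v_t\|+30\gamma$.*

**Proof.** For any $u$ and $v$, the variable $\langle Gu,Gv\rangle$ has mean $\langle u,v\rangle$ and variance

$$
\tfrac1k\textstyle\sum_{i<j}(u_iv_j+u_jv_i)^2\le\tfrac2k\|u\|^2\|v\|^2 .
$$

For our vectors this gives $\mathbb E\|Gu\|^2\le2$ and $\mathbb E\|Gu\|^4\le12$. The cutoff applies only when $\|Gu\|\ge1/\gamma$, so always $\|\hat u-Gu\|\le\gamma\max\{1,\|Gu\|^2\}$. Hence $\mathbb E\|\hat u-Gu\|^2\le16\gamma^2$. By Cauchy–Schwarz,

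$$
\mathbb E|\langle\hat u,\hat v\rangle-\langle Gu,Gv\rangle|\le 8\sqrt2\,\gamma+16\gamma^2\le30\gamma .
$$

Taking the positive part cannot increase the error, because $\xi\ge0$. $\square$

The *sketching mediator* acts like the ideal one, except that its reply probabilities are proportional to $\hat\xi$ at the two successor states. If both values vanish, it replies uniformly. It can do this knowing only fingerprints.

A single conditional probability may be estimated very poorly. The next lemma shows that the whole run is nevertheless accurate, whatever the players do.

**Lemma 3.** *Fix strategies of the two players, independent of $G$. The distributions over leaves induced by the ideal mediator and by the sketching mediator (with $G$ random) are within total variation distance $\varepsilon/8$.*

**Proof.** By convexity, we may assume that the players and chance use pure strategies. The run is then determined by the replies. These form a binary tree of depth at most $2D$, whose nodes are labeled with states. Let $\mathcal T_d$ be the set of nodes at depth $d$, so that $|\mathcal T_d|\le4^D$.

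Fix $G$, and couple the two runs optimally at each reply until they first differ. If $y$ and $\hat y$ are nonnegative pairs with $y\neq0$, their normalizations are within total variation distance $\|y-\hat y\|_1/\|y\|_1$. (For $\hat y=0$ this bound equals $1$.) The two runs reach a node with state $(s,t)$ together with probability at most $\xi(s,t)$, and $\xi(s,t)$ is the sum of $\xi$ over the two children. The probability that the runs first differ at this node is thus at most the sum of $|\hat\xi-\xi|$ over its children. By Lemma 2, the overall probability of a difference is at most

$$
\sum_{d=1}^{2D}\ \sum_{(s,t)\in \mathcal T_d}\Big(\sqrt{2/k}\,\|u_s\|\|v_t\|+30\gamma\Big).\tag{3}
$$

To bound the norms, consider a third mediator, which answers Player 1 with probabilities $\xi(ej,q_\emptyset)/\xi(s,q_\emptyset)$ and answers Player 2 uniformly. It reaches a node with state $(s,t)$ with probability at least $2^{-D}\xi(s,q_\emptyset)$. Nodes of the same depth are mutually exclusive, so $\sum_{\mathcal T_d}\xi(s,q_\emptyset)\le2^D$. Therefore

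$$
\textstyle\sum_{\mathcal T_d}\|u_s\|^2\le2^D+\gamma4^D\le2^{D+1},
$$

and the same holds for $\sum_{\mathcal T_d}\|v_t\|^2$. By Cauchy–Schwarz, (3) is at most

$$
2D\big(2^{D+1}\sqrt{2/k}+30\gamma4^D\big)\le\varepsilon/16+0.06\,\varepsilon\le\varepsilon/8 .\qquad\square
$$

The fingerprints must reach the mediator through the players. A player who could read or alter them would escape Lemma 3, so we protect them with one-time pads and one-time authentication (Wegman and Carter 1981). Let $\varphi_e\in\mathbb F_2^n$, with $n=O(k\log(k/\gamma))$, encode the fingerprints of $e0$ and $e1$. Let $\lambda=\lceil\log_2(8/\varepsilon)\rceil$.

**Algorithm 1 (the device).**

1. *Seed.* Draw $G$ and the coins for the replies. For each player and each word of length less than $D$, draw an independent uniform key $(\kappa,A,\kappa')\in\mathbb F_2^n\times\mathbb F_2^{\lambda\times n}\times\mathbb F_2^\lambda$.
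2. *Envelopes.* For every split $e$ of $h$, the envelope of $h$ contains the *token* $(\varphi_e+\kappa,\ A\varphi_e+\kappa')$, formed with the player's key for the word of $e$.
3. *Memory.* For each player, the mediator stores the word of the replies sent to her and a current fingerprint, initially that of $q_\emptyset$.
4. *Replies.* On a message $(y,y')$, the mediator takes the key for the sender's current word and sets $\varphi=y+\kappa$. It accepts if this key exists, $\varphi$ is well formed, and $y'=A\varphi+\kappa'$. It then replies as the sketching mediator does, and updates the sender's word and fingerprint. After a rejection it ignores the sender for good and leaves her fingerprint unchanged.
5. *Prescription.* At $h$, descend the code tree by sending the corresponding tokens, and play the action reached.

When both players follow the prescription, the device behaves exactly like the sketching mediator.

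**Lemma 4.** *Suppose one player follows the prescription. For every strategy of the other player against the device, there is a mixed strategy against the sketching mediator, independent of $G$, that induces a distribution over leaves within total variation distance $\varepsilon/8$. If she receives no envelopes, this mixed strategy never presents a split.*

**Proof.** Consider an imaginary *strict* mediator that sees the play. It accepts a message only if the message is the token of a held split whose parent is the sender's current state. (A player without envelopes holds nothing.) In all other respects it acts as the device does.

Under the strict mediator, keys are used only to form tokens. Distinct held splits have distinct words, so each token that the deviator sees is masked by pads $\kappa,\kappa'$ that have had no earlier effect on the run. Her tokens are therefore independent uniform strings, independent of $G$, of the reply coins, and of all the matrices $A$. She could generate them herself. Her strategy thus amounts to a mixed strategy against the sketching mediator that is independent of $G$.

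The device and the strict mediator behave identically unless the device accepts the first message $(y,y')$ that the strict mediator rejects. There are two cases.

- The deviator has seen no token for her current word. Then $\kappa'$ is independent of the run so far, and the test passes with probability at most $2^{-\lambda}$.
- She has seen the token $(z,z')$ for her current word. Its split has her current state as parent, because words are addresses in the tree of held splits. So $(y,y')\ne(z,z')$, and the test requires $y'+z'=A(y+z)$. This is impossible if $y=z$. Otherwise it has probability $2^{-\lambda}$, since $A$ is independent of the run so far.

In both cases the probability is at most $2^{-\lambda}\le\varepsilon/8$. $\square$

**Theorem 5.** *Let $\Gamma$ be a two-player game with perfect recall, chance moves, payoffs in $[0,1]$, and move length $D$, and let $\varepsilon\in(0,1)$. In time polynomial in $|\Gamma|$, $2^D$, and $1/\varepsilon$, one can compute each of the following:*

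- *an $\varepsilon$-equilibrium whose welfare is at least that of every EFCE minus $\varepsilon$;*
- *a coarse $\varepsilon$-equilibrium whose welfare is at least that of every NFCCE minus $\varepsilon$.*

*In both devices, the number of bits exchanged, and hence the cost, is*

$$
O\!\left(\frac{4^D\,D^3\,\big(D+\log(1/\varepsilon)\big)}{\varepsilon^2}\right).
$$

**Proof.** Use Algorithm 1 with the appropriate version of Lemma 1. By Lemma 3, the prescribed strategies give player $i$ at least $U_i(\xi)-\varepsilon/8$. The welfare is therefore at least $\mathrm{OPT}-\gamma-\varepsilon/8\ge\mathrm{OPT}-\varepsilon$.

By Lemmas 3 and 4, every deviation earns at most $\varepsilon/4$ more than some deviation against the ideal mediator. By (2), the latter earns at most $U_i(\xi)$. The gain is thus at most $3\varepsilon/8$.

Each player sends at most $D$ tokens of $n+\lambda$ bits and receives one bit per token. Since $k=O(D^24^D/\varepsilon^2)$ and $\log(k/\gamma)=O(D+\log(1/\varepsilon))$, the bound follows. All computations take time polynomial in $|\Gamma|$, $k$, $2^D$, and $1/\gamma$. $\square$

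The same argument covers the *ex ante* coordination of a team (Celli and Gatti 2018).

**Corollary 5.1.** *Suppose that two players of move length $D$ share a utility $U$ with values in $[0,1]$ and face an adversary who has no access to the device. All three have perfect recall, and the adversary's move length is unrestricted. Within the time and cost of Theorem 5, one can compute a device that guarantees the team at least $\max_\sigma\min_{p_3}\mathbb E[U]-\varepsilon$, where $\sigma$ ranges over distributions on $P_1\times P_2$.*

**Proof.** In Lemma 1, drop (2) and replace welfare by the team's utility against a best response to $\xi$. This function is concave and Lipschitz, takes values in $[0,1]$, and is computed by backward induction. Lemma 3 applies to every fixed plan of the adversary, treated as part of chance. $\square$

## 4 Negative Results

Without a limit on computation, cost $0$ suffices in Theorem 5. A lower bound must therefore be computational. We first prove an unconditional bound for a game with Gaussian signals, and then transfer it to finite games by a reduction.

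### Gaussian Signals

We write $\mathcal N$ for the standard Gaussian measure and use two classical facts.

- *Transportation* (Talagrand 1996). Every distribution $\nu$ on $\mathbb R^n$ can be coupled with $\mathcal N$ so that $X\sim\mathcal N$ and $X'\sim\nu$ satisfy $\mathbb E\|X'-X\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N)$.
- *Maximal correlation* (Gebelein 1941). If $X$ and $Y$ are jointly Gaussian with standard marginals and $\mathbb E[XY^{\mathsf T}]=\Delta$, then $|\mathrm{Cov}(f(X),g(Y))|\le\|\Delta\|\,\|f\|_2\|g\|_2$, where $\|\Delta\|$ is the operator norm. The vector case follows by making $\Delta$ diagonal and expanding in Hermite polynomials.

The next lemma is related to the noise correlation inequality of Chakrabarti and Regev (2012). We need a version with an explicit linear term.

**Lemma 6.** *Let $X$ and $Y$ be as in the second fact, with $\|\Delta\|\le t\le1/2$. Let $\alpha,\beta:\mathbb R^n\to[0,1]$ have positive means $\bar\alpha,\bar\beta$ under $\mathcal N$. Set $\bar x=\mathbb E[X\alpha(X)]/\bar\alpha$, $\ \bar y=\mathbb E[Y\beta(Y)]/\bar\beta$, and $H=\ln(1/(\bar\alpha\bar\beta))$. Then*

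$$
\mathbb E[\alpha(X)\beta(Y)]\ \ge\ \bar\alpha\bar\beta\,\exp\big(\bar x^{\mathsf T}\Delta\bar y-3t^2H\big).
$$

**Proof.** Let $\nu_1$ and $\nu_2$ have densities $\alpha/\bar\alpha$ and $\beta/\bar\beta$ with respect to $\mathcal N$. Their divergences from $\mathcal N$ are $\mathrm{KL}_1=\mathbb E_{\nu_1}\ln\alpha-\ln\bar\alpha$ and $\mathrm{KL}_2=\mathbb E_{\nu_2}\ln\beta-\ln\bar\beta$, whose sum is at most $H$.

Generate $X'\sim\nu_1$ from $X$ and $Y'\sim\nu_2$ from $Y$ by the transportation couplings, using independent randomness. Set $W=(X,Y)$, $W'=(X',Y')$, and $d=W'-W$. Then $\mathbb E\|d\|^2\le2H$.

The law $P$ of $W$ has covariance $\Sigma=I+J$, where $J=\begin{pmatrix}0&\Delta\\ \Delta^{\mathsf T}&0\end{pmatrix}$. Its log-density with respect to $\mathcal N$ is $\Lambda(w)=\frac12w^{\mathsf T}(I-\Sigma^{-1})w+\text{const}$. Let $P'$ be the law of $W'$. Writing $\mathrm I(\cdot\,;\cdot)$ for mutual information, we have

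$$
\mathrm{KL}(P'\|P)=\mathrm I(X';Y')+\mathrm{KL}_1+\mathrm{KL}_2-\mathbb E\Lambda(W').
$$

By data processing, $\mathrm I(X';Y')\le \mathrm I(X;Y)=\mathbb E\Lambda(W)$. Jensen's inequality now gives

$$
\ln\mathbb E_P[\alpha\beta]\ \ge\ \mathbb E_{P'}\ln(\alpha\beta)-\mathrm{KL}(P'\|P)\ \ge\ \ln(\bar\alpha\bar\beta)+\mathbb E[\Lambda(W')-\Lambda(W)].
$$

With $B=(I-\Sigma^{-1})W$, the last expectation equals

$$
\mathbb E[d^{\mathsf T}B]+\tfrac12\mathbb E[d^{\mathsf T}(I-\Sigma^{-1})d].
$$

The first term vanishes. Indeed, $\mathbb E[BW^{\mathsf T}]=J$ has zero diagonal blocks. So the first block of the centered Gaussian vector $B$ is independent of $X$, and hence of $X'-X$. Likewise, the second block is independent of $Y'-Y$.

For the second term, write $I-\Sigma^{-1}=J-J^2\Sigma^{-1}$. Since $\|J^2\Sigma^{-1}\|\le2t^2$, this matrix contributes at least $-2t^2H$. The matrix $J$ contributes $\mathbb E[f(X)^{\mathsf T}\Delta g(Y)]$, where $f(X)=\mathbb E[X'-X\mid X]$ and $g(Y)=\mathbb E[Y'-Y\mid Y]$. These functions have means $\bar x$ and $\bar y$, and $\|f\|_2^2+\|g\|_2^2\le2H$. Applying maximal correlation to each coordinate of $f$ and $\Delta g$, we obtain

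$$
\mathbb E[f(X)^{\mathsf T}\Delta g(Y)]\ \ge\ \bar x^{\mathsf T}\Delta\bar y-t^2\|f\|_2\|g\|_2\ \ge\ \bar x^{\mathsf T}\Delta\bar y-t^2H.\qquad\square
$$

The Gaussian game is the following. A hidden matrix $Z$ is drawn uniformly from $\{\pm1\}^{m\times m}$. The players receive $X=(X_1,\dots,X_R)$ and $Y=(Y_1,\dots,Y_R)$. Given $Z$, the pairs $(X_r,Y_r)$ are independent and jointly Gaussian, with standard marginals on $\mathbb R^m$ and cross-covariance $Z/(2m)$. The players must guess one entry of $Z$, and they may choose which.

We model a protocol by a *$K$-partition*. This is a family of functions $\alpha_z,\beta_z:\mathbb R^{mR}\to[0,1]$, for $z\in[K]$, such that $\sum_z\alpha_z(X)\beta_z(Y)=1$ for all $X$ and $Y$. Each outcome $z$ carries an entry $(a_z,a'_z)$ and a guess $\zeta_z\in\{\pm1\}$. Write $P_Z(z)=\mathbb E[\alpha_z(X)\beta_z(Y)\mid Z]$. The *advantage* of the partition is

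$$
\mathbb E_Z\sum_z\zeta_z\,Z(a_z,a'_z)\,P_Z(z).
$$

**Lemma 7.** *Let $m\ge4$ and $K\ge2m^2$. For every $R$, every $K$-partition has advantage at most*

$$
\frac{7\sqrt{\ln K\,\ln(2m^2)}}{m}+\frac{12\ln K}{m^2}.
$$

**Proof.** Let $Z^z$ be $Z$ with the entry $(a_z,a_z')$ negated. For each $z$, the map $Z\mapsto Z^z$ is an involution that preserves the uniform distribution. So the advantage is at most

$$
\tfrac12\,\mathbb E_Z\sum_z|P_Z(z)-P_{Z^z}(z)|=\mathbb E_Z\sum_z\big(P_Z(z)-P_{Z^z}(z)\big)^+ .
$$

We bound the last sum for each fixed $Z$. As in Hadar et al. (2019), we move the existing correlation into common randomness. Write $X=(X^\circ+X^*)/\sqrt2$ and $Y=(Y^\circ+Y^*)/\sqrt2$. The pairs $(X_r^\circ,Y_r^\circ)$ have cross-covariance $Z/m$, which is possible because $\|Z\|\le m$. Independently, the pairs $(X_r^*,Y_r^*)$ have cross-covariance $tE_{aa'}$, where $E_{aa'}$ is a matrix unit. Taking $t=0$ gives the signals for $Z$. Taking $(a,a')=(a_z,a'_z)$ and $t=-2Z(a,a')/m$ gives the signals for $Z^z$.

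Condition on $(X^\circ,Y^\circ)$. As functions of $X^*$ and $Y^*$, the $\alpha_z$ and $\beta_z$ still form a $K$-partition. Let $p_z(t,a,a')$ be the conditional expectation of $\alpha_z\beta_z$, and let $p_z$ be its value at $t=0$. Outcomes with $p_z=0$ contribute nothing below, and we omit them. Set $H_z=\ln(1/p_z)$, so that $\sum_zp_zH_z\le\ln K$.

For $|t|\le1/2$, Lemma 6 gives

$$
p_z(t,a,a')\ \ge\ p_z\exp\big(t\,C_z(a,a')-3t^2H_z\big),\tag{4}
$$

where $C_z(a,a')=\sum_r\bar x_{r,a}\,\bar y_{r,a'}$ is formed from the barycenters of $\alpha_z$ and $\beta_z$. Let $C_z^*=\max_{a,a'}|C_z(a,a')|$.

The left sides of (4) sum over $z$ to at most $1$. Summing also over all entries and both signs of $t$, we get, for $0<t\le1/2$,

$$
\sum_zp_z\exp\big(tC_z^*-3t^2H_z\big)\le2m^2 .
$$

Apply Jensen's inequality and take $t=\frac12\sqrt{\ln(2m^2)/\ln K}$. This yields

$$
\sum_zp_zC^*_z\ \le\ \frac{\ln(2m^2)}t+3t\ln K\ =\ \tfrac72\sqrt{\ln K\,\ln(2m^2)} .
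$$

Now use (4) again, with $|t|=2/m$. Since $1-e^{-x}\le x$, passing from $Z$ to $Z^z$ lowers the conditional probability of $z$ by at most $p_z(2C_z^*/m+12H_z/m^2)$. The sum of these terms is at most the claimed bound. Averaging over $(X^\circ,Y^\circ)$ completes the proof, because the positive part is convex. $\square$

### Two-Player Games

Let $m=2^{D-1}$ and $\Omega=[m]\times\{\pm1\}$, so that $|\Omega|=2^D$. For $Z\in\{\pm1\}^{m\times m}$, define a distribution on $\Omega\times\Omega$ with uniform marginals by

$$
\mu_Z\big((a,\zeta),(a',\zeta')\big)=\frac{1+Z(a,a')\,\zeta\zeta'/8}{4m^2}.
$$

Suppose the players receive $R$ independent samples from $\mu_Z$. If they agree on one sample and each plays her half of it, they guess an entry of $Z$ with advantage $1/8$. We show that, without agreement on a sample, they do essentially no better than in the Gaussian game. Invariance principles were applied to communication protocols in a similar way by Canonne et al. (2017).

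Choose an orthonormal basis of the functions on $\Omega$. It consists of the constant $1$, the $m$ functions $\phi_a(a',\zeta)=\sqrt m\,\zeta\,\mathbf 1[a'=a]$, and $m-1$ functions of the first component alone. Under $\mu_Z$ we have $\mathbb E[\phi_a(x)\phi_{a'}(y)]=Z(a,a')/(8m)$. All other cross-covariances between basis functions are zero.

Every $f:\Omega^R\to\mathbb R$ is a polynomial in the nonconstant basis functions, with at most one factor per coordinate in each monomial. The operator $T$ multiplies each monomial of degree $d$ by $2^{-d}$. The influence $\mathrm{Inf}_r(f)$ is the sum of the squared coefficients of the monomials that involve coordinate $r$. We write $f^{\mathcal N}$ for the same polynomial evaluated at independent standard Gaussians.

*Invariance principle* (Mossel, O'Donnell, and Oleszkiewicz 2010; see also Isaksson and Mossel 2012). For every $\Omega$ and $\eta_1>0$ there is $\tau_1>0$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ and $\mathrm{Inf}_r(Tf)\le\tau_1$ for all $r$, then $\mathbb E\,\mathrm{dist}\big((Tf)^{\mathcal N},[0,1]\big)^2\le\eta_1$.

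For a map $F$ from $\Omega^R$ to a finite set, let $f_I$ be the indicator of $F=I$, and define $\iota_r(F)=\sum_I\mathrm{Inf}_r(Tf_I)$. Since $d\,4^{-d}\le1$,

$$
\textstyle\sum_r\iota_r(F)\le\sum_I\mathbb E f_I^2=1.\tag{5}
$$

**Lemma 8.** *For all $m$, $K$, and $\eta>0$ there is $\tau\in(0,1)$, independent of $R$, with the following property. Let $F$ and $F'$ map $\Omega^R$ to subsets of $[K]$, with $|F(x)\cap F'(y)|=1$ for all $x$ and $y$. Suppose that $\min\{\iota_r(F),\iota_r(F')\}\le\tau$ for all $r$. Then there is a single $K$-partition such that, for every $Z$,*

$$
\sum_z\Big|\Pr_{(x,y)\sim\mu_Z^{\otimes R}}\big[z\in F(x)\cap F'(y)\big]-P_Z(z)\Big|\le\eta .
$$

**Proof.** Let $I$ and $J$ range over the values taken by $F$ and $F'$, with indicators $f_I$ and $f'_J$. There are at most $4^K$ pairs $(I,J)$, and each has $|I\cap J|=1$.

Replace the variables $\phi_a(x_r)$ and $\phi_a(y_r)$ by the signals of the Gaussian game. Replace the remaining basis functions by auxiliary independent Gaussians. The cross-covariances are now four times larger than under $\mu_Z$, and applying $T$ on both sides cancels this factor. Hence

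$$
\Pr[F(x)=I,\ F'(y)=J]=\mathbb E\big[(Tf_I)^{\mathcal N}\,(Tf'_J)^{\mathcal N}\big].\tag{6}
$$

We modify the right side in two steps, neither of which depends on $Z$. Fix $\eta_1>0$ and the corresponding $\tau_1$.

First, average every $f_I$ and $f'_J$ over the coordinates $r$ with $\max\{\iota_r(F),\iota_r(F')\}>\tau_1$. By (5) there are at most $2/\tau_1$ such coordinates. Averaging deletes the monomials that involve them. Monomials on different sets of coordinates are uncorrelated, so by Cauchy–Schwarz each such coordinate changes (6) by at most $\sqrt{\iota_r(F)\,\iota_r(F')}\le\sqrt\tau$. The total change is at most $2\sqrt\tau/\tau_1$. The new functions take values in $[0,1]$, sum to $1$ on each side, and satisfy the hypothesis of the invariance principle.

Second, let $g_I=(Tf_I)^{\mathcal N}$ for the new functions, so that $\sum_Ig_I=1$ identically. Set $\tilde g_I=g_I^+/\sum_{I'}g_{I'}^+$. Then $\sum_I|\tilde g_I-g_I|=2\sum_Ig_I^-$, and the invariance principle gives $\|\tilde g_I-g_I\|_2\le2^{K+1}\sqrt{\eta_1}$. Define $\tilde g'_J$ in the same way. All these functions have $L^2$ norm at most $1$, so this step changes (6) by at most $2^{K+2}\sqrt{\eta_1}$.

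Choose $\eta_1$, and then $\tau$, so that $4^K\big(2^{K+2}\sqrt{\eta_1}+2\sqrt\tau/\tau_1\big)\le\eta$. Set $\alpha_z=\sum_{I\ni z}\tilde g_I$ and $\beta_z=\sum_{J\ni z}\tilde g'_J$. Then

$$
\textstyle\sum_z\alpha_z\beta_z=\sum_{I,J}|I\cap J|\,\tilde g_I\,\tilde g'_J=1 .
$$

Averaging each side over its auxiliary Gaussians preserves this identity and gives the required $K$-partition. $\square$

A *unique game* consists of a distribution on the edges of a bipartite graph and a permutation $\pi_{uv}$ of $[R]$ for each edge. A labeling $l$ of the vertices satisfies the edge $(u,v)$ if $\pi_{uv}(l(u))=l(v)$. The *value* is the largest probability with which a labeling satisfies a random edge.

We use the following consequence of the 2-to-2 Games Theorem (Dinur et al. 2018; Khot, Minzer, and Safra 2023). For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish value at least $1/2-\delta$ from value at most $\delta$. The graph may be taken bipartite, because splitting each vertex into a left and a right copy does not decrease the value and multiplies it by at most $4$.

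**Theorem 9.** *Let $c=10^{-7}$, and let $D$ be a sufficiently large constant. For two-player common-payoff games with chance moves and move length $D$, it is NP-hard to distinguish the following cases:*

- *some pure Nash equilibrium has payoff at least $0.525$;*
- *every device of cost at most $c\,4^D/D$, whether or not it is an equilibrium, yields payoff at most $0.51$.*

*Consequently, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm computes, for all these games, a device of this cost whose welfare is at least that of the optimal EFCE, or of the optimal NFCCE, minus $0.01$.*

**Proof.** Let $b=c\,4^D/D$ and $K=\lfloor2^b\rfloor\,4^D$. For large $D$ we have $\ln K\le2b=8cm^2/D$ and $\ln(2m^2)\le2D$. The bound in Lemma 7 is then at most $28\sqrt c+96c<0.01$. Take $\tau$ from Lemma 8 with $\eta=0.005$, and set $\delta=0.005\,\tau^2$.

The reduction follows the scheme of Khot et al. (2007). Given a unique game, chance draws an edge $(u,v)$ and a uniform matrix $Z$. It then draws $x,y\in\Omega^R$, where the pairs $(x_r,y_{\pi_{uv}(r)})$ are independent samples from $\mu_Z$. Player 1 sees only her type $(u,x)$ and chooses $(a,\zeta)\in\Omega$. Player 2 sees only her type $(v,y)$ and chooses $(a',\zeta')\in\Omega$. Both receive

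$$
\tfrac12\big(1+Z(a,a')\,\zeta\zeta'\big).
$$

The move length is $D$, and the game has polynomial size because $D$ and $R$ are constants. We call $\mathbb E[Z(a,a')\zeta\zeta']$ the advantage.

*Completeness.* Suppose a labeling $l$ satisfies at least $1/2-\delta\ge0.4$ of the edges. Let the players choose $x_{l(u)}$ and $y_{l(v)}$. The advantage is $1/8$ on a satisfied edge and $0$ on any other edge, so the payoff is at least $0.525$. In a common-payoff game, a pure profile of maximum payoff is a Nash equilibrium.

*Soundness.* Suppose the value is at most $\delta$. Take a device of cost at most $b$ and fix its seed. Call a transcript together with the two moves an *outcome*. There are at most $K$ outcomes. Let $F_u(x)$ be the set of outcomes that can occur when Player 1 has type $(u,x)$, and define $F'_v(y)$ similarly.

If $(u,v)$ is an edge and $z\in F_u(x)\cap F'_v(y)$, then these two types produce $z$. This follows by induction along the transcript: each player's next step depends only on her type and her own conversation, and each reply depends only on the earlier messages. Thus $|F_u(x)\cap F'_v(y)|=1$ for every edge and all $x$ and $y$.

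Call an edge *linked* if $\iota_r(F_u)>\tau$ and $\iota_{\pi_{uv}(r)}(F'_v)>\tau$ for some $r$. By (5), each vertex has at most $1/\tau$ coordinates with $\iota_r>\tau$. Label each vertex with a random such coordinate, if one exists. This satisfies each linked edge with probability at least $\tau^2$. The linked edges therefore have total weight at most $\delta/\tau^2=0.005$.

On any other edge, reorder the coordinates of $y$ by $\pi_{uv}$ and apply Lemma 8. Each outcome $z$ fixes an entry $(a,a')$ and a guess $\zeta\zeta'$. By Lemma 7, the advantage on this edge is at most $0.01+\eta=0.015$. The overall advantage is at most $0.02$, so the payoff is at most $0.51$.

Finally, a pure Nash equilibrium is both an EFCE and an NFCCE. An algorithm as in the statement would produce payoff at least $0.515$ in the first case and at most $0.51$ in the second. Simulating its device would distinguish the two cases with high probability. $\square$

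The proof uses only the fact that the outcomes partition the pairs of types into rectangles. It therefore also applies when the players may talk back and forth, directly or through the mediator, before either of them moves.

### Multi-Player Games

With a third player, the move length no longer controls the cost. We combine the hardness of linear equations with the standard fact that $b$ bits increase a bias by a factor of at most $2^b$. Palazuelos, Pérez-García, and Villanueva (2010) use this fact to separate two-party from three-party quantum correlations.

**Theorem 10.** *Fix $b\ge0$ and $\delta\in(0,1/4)$. For three-player common-payoff games with chance moves and $D=1$, it is NP-hard to distinguish the following cases:*

- *some pure Nash equilibrium has payoff at least $1-\delta$;*
- *every device of cost at most $b$ yields payoff at most $1/2+\delta$.*

*Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm achieves the welfare guarantees of Theorem 5 for three players at constant cost, for any fixed $\varepsilon<1/2$.*

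**Proof.** Consider systems of equations $x_ix_jx_l=\omega$ over $\{\pm1\}$, each involving three distinct variables. For every $\delta'>0$, it is NP-hard to distinguish systems in which a fraction $1-\delta'$ of the equations can be satisfied from systems in which at most $1/2+\delta'$ can (Håstad 2001). Take $\delta'=\delta\,2^{-b}/9$.

Chance draws an equation and a uniform ordering of its variables, and shows one variable to each player. Each player chooses a sign without seeing the other moves. All receive $1$ if the product of the signs is $\omega$, and $0$ otherwise. In the first case, playing a good assignment earns at least $1-\delta$, and a best pure profile is a Nash equilibrium.

In the second case, define the symmetric trilinear form $\Phi(f_1,f_2,f_3)=\mathbb E[\omega f_1(i)f_2(j)f_3(l)]$. For sign vectors $f$ we have $\Phi(f,f,f)\le2\delta'$. This function of $f$ is odd and multilinear, so $|\Phi(f,f,f)|\le2\delta'$ whenever $\|f\|_\infty\le1$. For independent uniform signs $\zeta_1,\zeta_2,\zeta_3$ and $g=\zeta_1f_1+\zeta_2f_2+\zeta_3f_3$,

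$$
\Phi(f_1,f_2,f_3)=\tfrac16\,\mathbb E\big[\zeta_1\zeta_2\zeta_3\,\Phi(g,g,g)\big].
$$

Hence $|\Phi(f_1,f_2,f_3)|\le 27\cdot2\delta'/6=9\delta'$ for all functions with values in $[-1,1]$.

Fix the seed of a device of cost at most $b$. As in Theorem 9, a transcript $z$ occurs exactly when each player's variable is compatible with it. For player $p$, let $f_p^z$ equal her move on the variables compatible with $z$, and $0$ elsewhere. The payoff is

$$
\tfrac12+\tfrac12\sum_z\Phi(f_1^z,f_2^z,f_3^z)\ \le\ \tfrac12+\delta .
$$

For the last claim, choose $\delta$ with $2\delta<1/2-\varepsilon$ and simulate the computed device. $\square$

## 5 Discussion

Private information makes optimal correlation hard to compute, but with two players little of it has to be disclosed to overcome the hardness. Given envelopes or commitment, and a small fixed error in welfare and incentives, the amount that efficient algorithms need is $4^D$ bits up to a factor polynomial in $D$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. This improves on reporting whole information sets when plays are short and private information is rich. Theorems 9 and 10 show that neither the dependence on the move length nor the restriction to two players can be removed.

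Several questions remain open. We have not determined the optimal dependence on $\varepsilon$, nor whether the incentive constraints can be met exactly at a similar cost. It would also be interesting to know whether bounded communication suffices with neither envelopes nor commitment, taking normal-form correlated equilibria as the benchmark. For three players, the rate at which the cost must grow with the size of the game is unknown.
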